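# Limits of conjugate direction acceleration for nonquadratic functions with gaps in the Hessian spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugacy corrections of limited-memory variable metric methods aim to carry their behaviour on quadratic functions over to general functions. We prove that the worst-case speed of conjugate gradients cannot be carried over, even when the Hessian has its eigenvalues in the same set at every point. For every large $P$ we construct a union $K$ of $P+1$ intervals with the following property. In high dimension, every deterministic first-order method needs exponentially in $P$ more evaluations to divide the error by four on some $C^2$ function with Hessian spectrum in $K$ than conjugate gradients need on any quadratic function with spectrum in $K$. The factor exceeds every fixed power of the logarithm of the condition number.

**Keywords:** Unconstrained minimization, limited-memory methods, conjugate directions, spectral gaps, lower complexity bounds

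## 1 Introduction

We consider the problem

$$\min f(x):\ x\in\mathcal R^N,$$

where $N$ is large and $f$ is strongly convex and twice continuously differentiable, with minimum value $f^*$. We ask how much of the efficiency of conjugate directions can be retained when $f$ is not quadratic.

The L-BFGS and BNS methods [12], [1] build their directions from the gradient $g_k=\nabla f(x_k)$ and from stored differences of points and gradients. On quadratic functions with exact line searches they generate the conjugate gradient (CG) iterates. Vlček and Lukšan [14] correct the stored vectors so that, on quadratic functions, conjugacy and the previous quasi-Newton conditions hold for arbitrary stepsizes. For general functions they support the corrections by experiments. Whatever the memory and the line search, all these methods satisfy

$$x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}.\tag{1.1}$$

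An important advantage of CG is that it profits from gaps in the spectrum, see [4]. For a compact set $K\subset(0,\infty)$, let $\mathcal F(K)$ be the class of $C^2$ functions, in any dimension, such that all eigenvalues of $\nabla^2f(x)$ lie in $K$ for every $x$. Put $\kappa=\max K/\min K$. The question is whether $\mathcal F(K)$ can be minimized as fast as its quadratic members.

The known results are positive.

- If $K$ is one interval, the two complexities have the same order, see [10], [11], and [5] for the exact rate.
- For a fixed number of intervals and for sums of functions acting on orthogonal subspaces, Kelner et al. [8] attain the quadratic complexity up to logarithmic factors.
- Goujaud et al. [6] extend the rates of their cyclical methods from quadratic functions to $C^2$ functions near the minimizer.

We know of no earlier result separating the two complexities by an unbounded factor. The difficulty is that a hard function may not move even one eigenvalue across a gap, anywhere in $\mathcal R^N$.

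**Theorem 1.1.** *There is a constant $\alpha>0$ such that for every sufficiently large $P$ there is a union $K\subset(0,\infty)$ of $P+1$ disjoint compact intervals, with $\log\kappa\le P^{7/2}$, that has the following properties.*

*(a) For every quadratic $f\in\mathcal F(K)$ and $0<\delta\le1/4$, CG reduces $f-f^*$ by the factor $\delta$ in at most $e^{-2\alpha P}\sqrt\kappa\,\log(1/\delta)$ iterations.*

*(b) There is $f\in\mathcal F(K)$ such that every sequence (1.1) with $x_0=0$ satisfies*

$$f(x_k)-f^*>\tfrac14\,(f(0)-f^*)\qquad\text{for }k\le e^{-\alpha P}\sqrt\kappa .\tag{1.2}$$

*(c) For every deterministic method using function values and gradients, even one that knows $K$, there is $f\in\mathcal F(K)$ such that the point $x_k$ produced after $k$ evaluations satisfies (1.2).*

The ratio of the two complexities thus grows exponentially with the number of gaps, and it exceeds $\exp((\log\kappa)^{1/4})$ for large $P$. In particular, no correction of the difference vectors can guarantee the CG bound on all classes $\mathcal F(K)$, even up to a fixed power of $\log\kappa$. This is a global worst-case result in high dimension. It makes no claim about fixed $P$, about local rates, or about randomized methods that violate (1.1).

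The hard function is the energy of a chain of masses and springs. Opening a gap of relative width $\gamma$ slows down every linear chain by a factor $1+c\gamma^2$, which is what CG exploits. In Section 2 we construct nonlinear springs that open such a gap at the smaller cost $1+O(\gamma^3\log^3(1/\gamma))$. They lose this property where the variables decay rapidly along the chain. In Section 3 we add elements that take over in such places. In Section 4 we prove that the gaps are open at every point. Section 5 compares the complexities.

Several general ideas are borrowed: the chain argument for lower bounds [10], [11], [2], the creation of gaps by periodic inclusions and attached oscillators [9], [13], slow dependence on the logarithm of a norm [7], and the use of an increasing indefinite quadratic form [15].

**Notation.** Coordinates are attached to *sites* $1,2,\dots$, and $E_k$ is the subspace of vectors vanishing at all sites beyond $k$. A function is *causal* if its gradient maps each $E_k$ into itself. The Euclidean norm is $|\cdot|$. The constants $c,C$ and those in $O(\cdot)$ are absolute, while $C_T$ depends on an even integer $T$, fixed in Section 5 independently of $P$. The symbol $o(1)$ refers to $P\to\infty$ and is uniform in the point considered.

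## 2 Nonlinear springs

In Section 2.1 we construct a causal convex function that is very small on the constant vector, although it is everywhere strongly curved along alternating vectors. In Section 2.2 we combine many copies of it.

### 2.1 One block

We call a symmetric $T\times T$ matrix $S$ *admissible* if $S\succeq T^{-3}I$ and

$$v^TSv\ge\Big(\max_b|v_b|-\sum_{b<T}|v_b+v_{b+1}|\Big)_+^2\qquad\text{for all }v.\tag{2.1}$$

Admissibility is preserved by convex combinations and by adding positive semidefinite matrices. Inequality (2.1) holds if $v^TSv$ dominates the square of the mean of $(-1)^bv_b$ over some interval of indices. We write $\mathbf 1=(1,\dots,1)^T$.

**Lemma 2.1.** *For large $T$ there is an even, convex, causal function $\rho$ on $\mathcal R^T$, homogeneous of degree two and smooth outside the origin, such that $\rho(\mathbf 1)\le CT^{-2}\log^3T$ and $\nabla^2\rho(\sigma)$ is admissible for all $\sigma\ne0$.*

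**Proof.** We use a regularized maximum. For $\zeta>1$ and $t_i\ge0$ let $\mathrm{mx}_\zeta(t)=\mathbb E\max_i\vartheta_it_i$, where the $\vartheta_i$ are independent with a smooth density supported in $(1,\zeta)$. This function is convex, nondecreasing, homogeneous of degree one, smooth for $t\ne0$, and lies between $\max t_i$ and $\zeta\max t_i$. It is locally independent of any argument with $\zeta t_i<\max_jt_j$. We call such an argument inactive.

Let $r=\lceil4\log_2T\rceil$, $l=\lfloor(T-1)/r\rfloor$ and $\omega=T^{-3}$. Take consecutive intervals $I_1,\dots,I_r$ of length $l$ in $\{1,\dots,T-1\}$. For $k\in I_s$ put

$$A_{s,k}=\sum_{b\in I_s,\ b\le k}(-1)^b\sigma_b,$$

and let $A_s$ be the sum over all of $I_s$. Choose strictly decreasing weights $w_k\in[1,2]$ and $1<\zeta<\min_k w_k/w_{k+1}$. Define

$$Y_s=\mathrm{mx}_\zeta\big((w_kA_{s,k}^2)_{k\in I_s}\big),\qquad Y_{r+1}=\sigma_T^2,\qquad F_s=\mathrm{mx}_2\big(\omega^2|\sigma|^2,\ 3Y_s,\ A_s^2+24Y_{s+1}\big).$$

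These functions are convex, and $A_s^2\le Y_s\le4\max_kA_{s,k}^2$.

Where $Y_s>0$, it is smooth and causal, since on $E_k$ its arguments with index greater than $k$ are inactive. For $\sigma\neq0$, the second argument of $F_s$ is inactive if $Y_s=0$, and the third is inactive if $Y_{s+1}=0$. The latter case occurs whenever $\sigma\in E_k$ and $I_s$ extends beyond $k$. Hence $F_s$ is smooth outside the origin and causal.

Put $H=(\sigma_T^2+\omega^2|\sigma|^2)^{1/2}$ and

$$\rho=l^{-2}\sum_{s=1}^rF_s+T^{-2}\big(T^{-1/2}|\sigma|+H\big)^2+T^{-3}|\sigma|^2.$$

All terms are convex and causal. Since $|A_{s,k}(\mathbf 1)|\le1$, the bound on $\rho(\mathbf 1)$ follows. It remains to prove (2.1).

Suppose that $|\sigma_T|\le\omega|\sigma|$. Lagrange's identity gives

$$v^T\nabla^2H\,v\ge\frac{\omega^2|v_T\sigma-\sigma_Tv|^2}{H^3}\ge\frac{(v_T^2/2-\omega^2|v|^2)_+}{2\sqrt2\,\omega|\sigma|}.$$

The second term of $\rho$ therefore contributes at least $v_T^2-2\omega^2|v|^2$ to $v^T\nabla^2\rho\,v$. Together with the last term it contributes at least $v_T^2$.

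Suppose that $|\sigma_T|>\omega|\sigma|$. We claim that for some $s$ the first two arguments of $F_s$ are inactive. Otherwise $24Y_{s+1}\le2\max(\omega^2|\sigma|^2,3Y_s)$ for all $s$. Backward induction then gives $Y_1\ge4^r\omega^2|\sigma|^2\ge T^2|\sigma|^2$, contrary to $Y_1\le4T|\sigma|^2$. For such an $s$ we have $v^T\nabla^2\rho\,v\ge(A_s(v)/l)^2$. □

Let $\bar\sigma$ be the mean of the entries of $\sigma$. By convexity and homogeneity, for a suitable $C_T\ge1$,

$$\rho(\sigma)\le\Phi(\sigma):=2\rho(\mathbf 1)\bar\sigma^2+C_T|\sigma-\bar\sigma\mathbf 1|^2 .$$

The constant matrix $\nabla^2\Phi$ is admissible because $T$ is even. We put

$$\eta=\mathbf 1^T\nabla^2\Phi\,\mathbf 1/T=O(T^{-3}\log^3T).\tag{2.2}$$

The function $\Phi$ is not causal. We shall use it in place of $\rho$ wherever the later coordinates are much larger than the block.

### 2.2 Joining the blocks

We use *levels* $j=1,\dots,P$, sites $1,\dots,n$, and the parameters

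$$M=2TP^{P^2},\quad \ell_j=M^j,\quad n=M^{P+1},\quad \Lambda_1=P^{3/2},\quad\Lambda_2=\exp(P^{7/4}),\quad q=2+1/\Lambda_1 .$$

A quantity is *moderate* if its modulus is at most $M^{o(1)}$, and *negligible* if it is at most $M^{-c}$. Fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $W=\|z\|_q>0$, the derivatives in a direction $v$ satisfy

$$(\log W)''=(q-1)R-q\,(\log W)'^{\,2},\qquad(\log W)'^{\,2}\le R,\qquad R=W^{-q}\sum_a|z_a|^{q-2}v_a^2.\tag{2.3}$$

Consider vectors $z$ with $O(P^2)$ *single* coordinates at each site and, for each level $j$, one further coordinate at every site divisible by $\ell_j$. The coordinates of level $j$ are grouped into consecutive *blocks* $B$ of $T$ coordinates. A block occupies the $T\ell_j$ sites ending at its last coordinate.

Let $z_{>B}$ consist of all coordinates at later sites. Put $W_B=\|z_{>B}\|_q$, $W_m=\|z_{\ge m}\|_q$ and

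$$\theta_B=\theta\Big(\frac1{\Lambda_1}\log\frac{W_B}{|z_B|}\Big),\qquad\chi_B=\theta\Big(2+\frac{\log(|z_B|^2+|z_{>B}|^2)}{nM}\Big),$$

$$\Psi(z)=\frac12\sum_{a\text{ single}}z_a^2+\sum_B\Big[(1-\chi_B)|z_B|^2+\chi_B\big((1-\theta_B)\rho(z_B)+\theta_B\Phi(z_B)\big)\Big].$$

**Lemma 2.2.** *The function $\Psi$ is $C^2$ and causal, and $\Psi\ge\Psi(0)=0$. For every $z$ there is a block diagonal matrix $\Gamma$ with $\|\nabla^2\Psi(z)-\Gamma\|=o(1)$ and the following properties.*

*(i) Its entries at single coordinates lie in $[1,C_TP]$. On each block it is an admissible matrix $S_B$ of norm at most $C_TP$.*

*(ii) Let $\Lambda$ be moderate and let $J$ be the set of sites with $W_m\ge e^{-\Lambda}(1+W_1)$. With moderately many exceptions, the single entries on $J$ equal $1$, and the blocks contained in $J$ have $\chi_B=\theta_B=1$ and $S_B=\nabla^2\Phi$.*

**Proof.** Near a point with $z_B=0<W_B$ we have $\theta_B=1$. Near a point with $W_B=0<|z_B|$ we have $\theta_B=0$. Near a point where both vanish we have $\chi_B=0$. This gives smoothness. It also gives causality, since the norms used have zero partial derivatives at zero coordinates.

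The difference of the two functions interpolated by $\chi_B$ is at most $C_T|z_B|^2$, and its gradient is at most $C_T|z_B|$. There are at most $n$ blocks, so the derivatives of all the $\chi_B$ contribute at most $C_T/M$ to the Hessian.

Let $\psi=\Phi-\rho\ge0$. The derivatives of $\theta_B$ vanish unless $e^{-\Lambda_1}W_B\le|z_B|\le W_B$. Call such a block transitional. By (2.3), these derivatives contribute to $(\theta_B\psi)''$ the term $(q-1)\Lambda_1^{-1}\theta'\psi R_B$, which is diagonal and *nonnegative*, and a remainder bounded by

$$C_T\Lambda_1^{-1}\big(|v_B|^2+|z_B|^2(\log W_B)'^{\,2}\big).\tag{2.4}$$

Consider the transitional blocks of one level with $2^k\le W_B<2^{k+1}$. All but the first lie in the tail of the first, and each satisfies $|z_B|^2\le e\,2^{-k(q-2)}|z_B|^q$. Hence for these blocks

$$\sum|z_B|^2\le C_T4^k.\tag{2.5}$$

Let $v^{(i)}$ be the part of $v$ at the sites with $2^i\le W_m<2^{i+1}$. Since $2q-2\ge q$, the Cauchy–Schwarz inequality gives, for the same blocks,

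$$W_B\,|(\log W_B)'|\le C\sum_{i\le k}2^{i-k}|v^{(i)}|.$$

By (2.5) and Young's convolution inequality, the remainders (2.4) of all levels sum to at most $C_TP\Lambda_1^{-1}|v|^2=o(1)|v|^2$.

By (2.5) and summation of a geometric series, the nonnegative diagonal terms add at most $C_TP(|z_a|/W_m)^{q-2}$ to the entry of a coordinate $a$ at site $m$. If $|z_a|\le P^{-2\Lambda_1}W_m$, this is $o(1)$ and we discard it. Otherwise we include it in $\Gamma$. The remaining part of $S_B$ is a convex combination of $2I$, $\nabla^2\rho$ and $\nabla^2\Phi$. This proves (i).

On $J$, the nonincreasing sequence $\log W_m$ falls by at most $\Lambda$. It falls by at least $cP^{-6\Lambda_1}$ at a site with a retained diagonal term, and by at least $C_T^{-1}e^{-3\Lambda_1}$ across a block with $\theta_B<1$. So both events occur moderately often. Finally, $\chi_B=1$ for every block in $J$, except possibly the last one of each level. □

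Thus $\Psi$ is uniformly convex, and $\nabla\Psi$ maps each $E_k$ onto itself. The convex conjugate $\Psi^*$ is therefore $C^2$ and causal, with $\Psi^*\ge\Psi^*(0)=0$. Comparing $z$ with its truncation before site $m$ also gives

$$|(\nabla\Psi(z))_{\ge m}|\le C_TP\,|z_{\ge m}|.\tag{2.6}$$

## 3 The objective function

Lemma 2.2(ii) gives no information where the tail of the vector is extremely small. In this section we add elements that are switched on there, first at level $P$ and last at level $1$.

### 3.1 Variables and energy

Let $\varepsilon=c_0/T$ and $\gamma=c_1\varepsilon$, where $c_0,c_1$ are small absolute constants chosen in Section 4. Put

$$\beta_j=(1+\eta)^j,\qquad\lambda_j=\frac{(\pi-\varepsilon)^2}{\beta_{j-1}\ell_j^2},\qquad\nu_j=\sqrt M\,\lambda_j,\qquad\mu=\frac1{4\beta_Pn^2},$$

$$Q_j=P^{j+2},\qquad h_j=\frac{\pi-\varepsilon}{Q_j},\qquad\omega_{ji}=\frac{\gamma\,4^{j-i}}{Q_j}\quad(i>j).$$

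The set in Theorem 1.1 is

$$K=\mu+K_0,\qquad K_0=[0,5]\setminus\bigcup_{j=1}^P\big((1-\gamma)\lambda_j,(1+\gamma)\lambda_j\big).$$

At site $m$ the vector $x$ has the coordinates $u_m$, $\hat p_{jm}$, $\hat r_{jm}$ and $\hat y_{jim}$, where $1\le j\le i\le P$. The coordinate $\hat p_{jm}$ is present only if $\ell_j$ divides $m$. We set $u_{n+1}=0$.

The vector of *strains* $\xi=Dx$ consists of a copy $n^{-2}x$ of $x$ and of

$$p_{jm}=\sqrt{\nu_j}\,\hat p_{jm},\qquad r_{jm}=\sqrt{\nu_j}\,\hat r_{jm},\qquad y_{jim}=\sqrt{2\lambda_i}\,\hat y_{jim},$$

$$e_{jm}=\sqrt{\lambda_j}\Big(u_m-\sum_{i>j}\sqrt{\omega_{ji}}\,\hat y_{jim}\Big),\qquad d_m=u_m-u_{m+1}-\sum_j\Big(\sqrt{\beta_{j-1}\ell_j}\,p_{jm}+r_{jm}\Big).$$

We apply $\Psi^*$ to $(d,p,n^{-2}x)$, with the $p_{jm}$ as block coordinates and the others as single coordinates. Define

$$f(x)=V(Dx)+\frac\mu2|x|^2-u_1,\qquad V(\xi)=\Psi^*(d,p,n^{-2}x)+\sum_{j,m}V_{jm},\tag{3.1}$$

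$$V_{jm}=\frac12\Big[\frac{r_{jm}^2}{s}+\Big(t_{jm}+\frac b{h_j}\Big)e_{jm}^2+(y_{jjm}-g\,e_{jm})^2+\sum_{i>j}y_{jim}^2\Big],$$

where $s=P^{-2}+\beta_{j-1}(a+b)/h_j$ and $g=\sqrt{a/h_j}$. The coefficients $t_{jm},a,b$ depend on $\xi$ and are defined next.

### 3.2 The switches

For a given level $j$, let $\tilde\xi$ be $\xi$ with the components $e_{im}$, $i<j$, multiplied by $n^{-3/2}$. Put $N_{jm}=\|\tilde\xi_{\ge m}\|_q$ and define the *depth*

$$\delta_{jm}=\frac1{\Lambda_2}\log\frac{(1+|\xi|^2)^{1/2}}{N_{jm}}\in[0,\infty].$$

It is nondecreasing in $m$, and $\delta_{im}\le\delta_{jm}+1$ for all $i,j$. Let $o_P=1$, $o_{j-1}=o_j+2Q_j+1$ and

$$t_{jm}=n^{-3}\,(n^3P^{-2})^{\theta(\delta_{jm}-o_j)} .$$

Divide the sites into consecutive *cells* of level $j$, each of length $\ell_j$. Divide each cell into $Q=Q_j$ equal *subcells*, with first sites $m_1,\dots,m_Q$. Every block of a level below $j$ lies within one subcell. For $1\le i<Q$ put

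$$\varphi_i=\theta\big(\delta_{jm_i}-o_j-2(Q-i)+1\big),\qquad\psi_i=\theta\big(\delta_{jm_i}-o_j-2(Q-i)\big),$$

and let $\varphi_0=\psi_0=\varphi_Q=0$. On the $i$th subcell we take

$$a=(Q-i)\,h_j\sin^2\frac{\pi\varphi_i}2\,\cos^2\frac{\pi\varphi_{i-1}}2,\qquad b=\psi_{i-1}.$$

Note that $g$ is a smooth function of the depths. We say that level $j$ is *idle* at $m$ if $t_{jm}=n^{-3}$ and $a=b=0$. This holds whenever $\delta_{jm}\le o_j$.

**Lemma 3.1.** *The function $V$ is $C^2$ and causal. Let $\Gamma$ correspond to $z=\nabla\Psi^*(d,p,n^{-2}x)$. Let $V_0$ be the direct sum of $\Gamma^{-1}$ and of the Hessians of the $V_{jm}$ computed with their coefficients held fixed. Then*

$$(1-o(1))V_0\preceq\nabla^2V(\xi)\preceq(1+o(1))V_0 .$$

**Proof.** A switch is locally constant where its norm $N_{jm}$ vanishes, so $V$ is $C^2$. Causality follows as in Lemma 2.2, which also gives the estimate for $\Psi^*$.

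For a direction $v$, let $\|v\|_*^2$ be the sum of squares of its components, with weight $t_{jm}$ on the component $e_{jm}$. Since $g\ne0$ implies $t_{jm}=P^{-2}$, we have $v^TV_0v\ge P^{-O(P)}\|v\|_*^2$.

The function $V_{jm}$ depends on at most three depths $\delta_{jm'}$, all with $m'\le m$. Only those that put some switch strictly between $0$ and $1$ matter, and they satisfy $\delta_{jm'}>o_j$. The first two derivatives of the coefficients with respect to such a depth are at most $P^{O(P)}t_{jm'}$. By (2.3), the error caused by holding the coefficients fixed is bounded by the sum, over these $(j,m,m')$, of

$$\frac{P^{O(P)}}{\Lambda_2}\,t_{jm'}\Big(|\tilde v_m|^2+|\tilde\xi_m|^2R_{m'}+\frac{|\tilde\xi_m|^2|v|^2}{1+|\xi|^2}\Big).\tag{3.2}$$

Here $R_{m'}$ is the form in (2.3) for $\tilde\xi_{\ge m'}$ and $\tilde v$.

At sites $k\ge m'$ we have $t_{jk}\ge t_{jm'}$, and $t_{ik}=P^{-2}$ for $i>j$. So for each component $v_a$ at such a site, $t_{jm'}\tilde v_a^2$ is at most its contribution to $\|v\|_*^2$. This handles the first term of (3.2).

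For the second term, fix $j$ and group the summands according to $2^k\le N_{jm'}<2^{k+1}$. In one group, Hölder's inequality gives

$$\sum|\tilde\xi_m|^2\le C(P^2n)^{1-2/q}4^k .$$

A component $a$ occurs in the group only if $|\tilde\xi_a|<2^{k+1}$. The sum of $(|\tilde\xi_a|/2^k)^{q-2}$ over these $k$ is $O(\Lambda_1)$. The total is at most $\Lambda_2^{-1}\exp(O(P^{3/2}\log P))\|v\|_*^2=o(1)\|v\|_*^2$.

The third term is covered by $|\tilde\xi_m|\le CPe^{-\Lambda_2}(1+|\xi|^2)^{1/2}$ and $|v|^2\le n^3\|v\|_*^2$. □

We call a subcell of level $j$ *clean* if $\delta_{jm}\le o_j+2Q_j$ at all its sites.

**Lemma 3.2.** *Let $\xi=Dx$. Every cell of level $j$ has the following properties.*

*(i) It begins with subcells having $b=0$, over which $\sum(h_j+a)=\pi-\varepsilon+O(h_j)$. At most one subcell with $0<b<1$ follows, and the rest have $b=1$. Moreover, $a=0$ wherever $b>0$.*

*(ii) At most two subcells with $b<1$ are not clean.*

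*(iii) On a clean subcell the levels $i<j$ are idle, and the conclusion of Lemma 2.2(ii) holds.*

**Proof.** By monotonicity of the depth, the sequence $\varphi_{Q-1},\psi_{Q-1},\dots,\varphi_1,\psi_1$ consists of ones, then at most one fractional value, then zeros. This gives (i). If subcell $i$ is not clean, then $b=1$ from subcell $i+2$ on, which gives (ii).

At a site $m$ of a clean subcell we have $\delta_{im}\le o_i$ for $i<j$. Using the strains $n^{-2}x$ and (2.6), we also get

$$e^{-o_0\Lambda_2}(1+|\xi|^2)^{1/2}\le|\xi_{\ge m}|\le C|x_{\ge m}|\le C_TPn^2|z_{\ge m}|\le n^3W_m .$$

Since $W_1\le C_T|\xi|$ and $o_0\Lambda_2$ is moderate, (iii) follows. □

## 4 Spectrum of the Hessian

Fix $x$ and a level $j$. Let $A$ be the matrix $D^TV_0D$ with the contribution of the strains $n^{-2}x$ omitted. We study a solution of the eigenvalue equation of $A$ with an eigenvalue $w$ satisfying

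$$|w/\lambda_j-1|\le2\gamma,$$

and show that it vanishes. In this section $u,d,p,r,e$ refer to this solution, while all coefficients are those of the fixed point $x$.

### 4.1 Reduction to two variables

Let $\sigma_m=d_m/\Gamma_m$, where $\Gamma_m$ is the entry of $\Gamma$ belonging to $d_m$, and let $\sigma_0=0$. For a block $B$, let $\sigma_B$ list the values $\sigma_m$ at the sites of its coordinates. The equations for $\hat p$ and $\hat r$ at level $i$ give

$$p_B=\sqrt{\beta_{i-1}\ell_i}\,\Big(S_B^{-1}-\frac w{\nu_i}I\Big)^{-1}\sigma_B,\qquad r_{im}=\Big(\frac1s-\frac w{\nu_i}\Big)^{-1}\sigma_m .\tag{4.1}$$

For $i\le j$ the inverses equal $S_B$ and $s$ up to negligible errors. For $i>j$ they have norm at most $2\nu_i/w$.

Eliminating the variables $\hat y$ turns the equation for $u_m$ into

$$\sigma_m-\sigma_{m-1}=\Big(w-\sum_i\Pi_{im}\Big)u_m,\qquad\Pi_{im}=\frac{\lambda_ik_{im}}{1+\lambda_iX_ik_{im}},\tag{4.2}$$

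where

$$k_{im}=t_{im}+\frac b{h_i}-\frac{g^2w}{2\lambda_i-w},\qquad X_i=\sum_{l>i}\frac{\omega_{il}}{2\lambda_l-w}.$$

There are three cases.

- If $i>j$, then $\lambda_iX_ik_{im}$ and $\Pi_{im}/\lambda_j$ are negligible.
- If $i=j$, then $k_{jm}=O(Q_j)$ and $|\lambda_jX_j|\le\gamma/Q_j$. Hence $h_j\Pi_{jm}/\lambda_j=b-a+O(\gamma(h_j+a+b))$.
- If $i<j$, then $k_{im}>0$ and $X_i\ge\omega_{ij}/(2\lambda_j)$. Hence $0\le h_j\Pi_{im}/\lambda_j\le C\gamma^{-1}(4/P)^{j-i}$. If level $i$ is idle, then $\Pi_{im}\le n^{-3}$, so $\Pi_{im}/\lambda_j$ is negligible.

No denominator vanishes. The solution is therefore determined by $u$ and $\sigma$.

Put $Z=\beta_{j-1}\ell_j/(\pi-\varepsilon)$, $\tau_m=-u_{m+1}/Z$ and $\zeta_m=(\sigma_m,\tau_m)^T$. The definition of $d_m$ gives

$$Z(\tau_m-\tau_{m-1})=\Gamma_m\sigma_m+\sum_ir_{im}+\sum_i\sqrt{\beta_{i-1}\ell_i}\,p_{im}.\tag{4.3}$$

The terms $p_{im}$ with $i\ge j$ occur only at the last site of a cell of level $j$. We treat them as a separate *jump* of $\tau$ following that cell.

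**Lemma 4.1.** *Let $\zeta$ and $\zeta'$ be the values entering and leaving a subcell of level $j$, the jump excluded. Then $|\zeta_m|\le C|\zeta|$ throughout the subcell, and*

$$|\zeta'-e^G\zeta|\le C\gamma|\zeta|,\qquad G=\begin{bmatrix}0&-(h_j+a-b)\\h_j+a+b&0\end{bmatrix}.$$

*If the subcell is clean, the bound improves to $C\gamma(h_j+a+b)|\zeta|$.*

**Proof.** Let $Y$ be the maximum of $|\zeta_m|$ on the subcell, including the entering value. By (4.2), $\sigma$ changes by a negligible multiple of $Y$ across any block of level $i<j$. By (4.1), the contribution of one such block to $\tau$ is also a negligible multiple of $Y$.

In (4.3) we may therefore replace this contribution by the term $\beta_{i-1}T^{-1}(\mathbf 1^TS_B\mathbf 1)\sigma_m$ at every site that the block occupies. All these replacements together change each partial sum by a negligible multiple of $Y$. The same is true of replacing $\sigma_m$ by $\sigma_{m-1}$. Up to such an error,

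$$\zeta_m=\zeta+\sum_{k\le m}G_k\zeta_{k-1},$$

where the $G_k$ are $2\times2$ matrices and $k$ runs through the subcell.

Let $\Delta=\sum_k\|G_k-GQ_j/\ell_j\|$. Suppose that the subcell is clean. By Lemma 3.2(iii) and (2.2), the entry $\Gamma_m$ and the lower blocks give $\sigma_m$ the coefficient

$$1+\eta\sum_{i<j}\beta_{i-1}=\beta_{j-1},$$

except on a negligible fraction of the sites. The idle terms $r_{im}$ add $O(1/P)$. With (4.1), (4.2) and the three cases above, we obtain $\Delta\le C\gamma(h_j+a+b)$.

For an arbitrary subcell, Lemma 2.2(i) and the third case show that $\Delta$ increases by at most

$$C_TP^2h_j+C_T\sum_{i<j}(4/P)^{j-i}=o(1).$$

In both situations $\sum\|G_k\|\le C$. The discrete Gronwall inequality gives first $Y\le C|\zeta|$, and then $|\zeta'-e^G\zeta|\le C(\Delta+M^{-c})|\zeta|$. □

### 4.2 The gaps

We use the indefinite form $\mathcal L(\zeta)=\sigma\tau$.

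**Lemma 4.2.** *Let $\zeta=(\sigma,\tau)^T$ and $\zeta'$ be the values entering and leaving a cell of level $j$, the jump excluded, and let $Y=\max(|\zeta|,|\zeta'|)$. If $c_0,c_1$ are small enough, there is $\vartheta\in[\varepsilon,2]$ such that*

$$\mathcal L(\zeta')-\mathcal L(\zeta)\ge c\,\vartheta Y^2-3\varepsilon\sigma^2,\qquad|\zeta+\zeta'|\le C\vartheta Y.$$

**Proof.** Let $\mathcal O(t)$ be the rotation through the angle $t$, and let $H=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. For $b=0$ we have $e^G=\mathcal O(h_j+a)$. By Lemmas 3.2 and 4.1, the subcells with $b<1$ together map $\zeta$ to

$$-e^{b_*H}\mathcal O(-\varepsilon)\zeta+O(\gamma)|\zeta|,$$

where $b_*$ is the fractional value of $b$, or zero if there is none. Direct computation gives

$$\mathcal L(\mathcal O(-\varepsilon)\zeta)-\mathcal L(\zeta)=\varepsilon(|\zeta|^2-2\sigma^2)+O(\varepsilon^2)|\zeta|^2,$$

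$$\mathcal L(e^{bH}\zeta)-\mathcal L(\zeta)=\int_0^b|e^{tH}\zeta|^2\,dt .$$

Since $\gamma=c_1\varepsilon$, these subcells increase $\mathcal L$ by at least $c(\varepsilon+b_*)|\zeta|^2-3\varepsilon\sigma^2$. If they fill the cell, take $\vartheta=\varepsilon+b_*$.

Otherwise each remaining subcell acts as $e^H$ with relative error $O(\gamma)$. It increases $\mathcal L$ by at least $c$ times the larger of the squared norms of its entering and leaving values. In this case take $\vartheta=1$. □

**Theorem 4.1.** *For small enough $c_0,c_1$ and all sufficiently large $P$, the function (3.1) belongs to $\mathcal F(K)$.*

**Proof.** Number the cells of level $j$ by $k=1,2,\dots$. Let $s_k=\sigma_{k\ell_j}$, and let $\vartheta_k,Y_k$ be given by Lemma 4.2. For a block $B$ of level $j$, regarded as a set of $T$ cells, put

$$\Theta_B=s_B^TS_Bs_B+\sum_{k\in B}\vartheta_kY_k^2 .$$

By (4.1), the jumps of level $j$ increase $\mathcal L$ in total by at least $(\pi-\varepsilon)\sum_Bs_B^TS_Bs_B$. The jumps of a level $i>j$ change it by $O(\sqrt M\,\ell_j/\ell_i)\sum s_k^2$. Since $\sigma_0=\tau_n=0$, all increments of $\mathcal L$ sum to zero. Hence

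$$\sum_B\Theta_B\le C\varepsilon\sum_ks_k^2 .\tag{4.4}$$

We claim that $\max_{k\in B}s_k^2\le C\Theta_B$. We have $|s_k|\le Y_k$ and $|s_k+s_{k-1}|\le C\vartheta_kY_k$. So on any interval $I\subset B$ with $\sum_I\vartheta_k\le3$, the Cauchy–Schwarz inequality gives

$$\sum_{k\in I}|s_k+s_{k-1}|\le C\sqrt{\Theta_B}.$$

If $\sum_B\vartheta_k\le1$, the claim follows from (2.1). Otherwise choose $I$ containing the maximizing index, with $1\le\sum_I\vartheta_k\le3$. Then $\min_Is_k^2\le\Theta_B$, and the claim follows again.

With (4.4) we obtain $\sum\Theta_B\le C\varepsilon T\sum\Theta_B=Cc_0\sum\Theta_B$. For small $c_0$, all $\Theta_B$ vanish. By Lemma 4.1 all $\zeta_m$ vanish, so $w$ is not an eigenvalue of $A$.

The map $u\mapsto(u_m-u_{m+1})_m$ has norm at most $2$, and $\Gamma_m\ge1$. All other parts of $D$ have negligible norm, and $\|V_0\|$ is moderate. Thus $0\preceq A\preceq(4+o(1))I$. By Lemma 3.1,

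$$(1-o(1))A\preceq\nabla^2f(x)-\mu I\preceq(1+o(1))A+2n^{-4}I .$$

The minimax principle now places the spectrum of $\nabla^2f(x)-\mu I$ in $K_0$. □

## 5 Comparison with quadratic functions

### 5.1 The lower bound

Since $V$ is causal, (3.1) gives

$$\nabla f(E_k)\subset E_{k+1}.\tag{5.1}$$

**Lemma 5.1.** *For large $P$, every $x\in E_{n/2}$ satisfies $f(x)-f^*>\frac14(f(0)-f^*)$.*

**Proof.** We have $f(0)=0$, and $f(x)\le0$ implies $|x|\le2/\mu$. So it suffices to work in this ball. If level $j$ is not idle at $m$, then $\delta_{jm}>1$, and hence

$$|r_{jm}|,\ |e_{jm}|\le e^{-\Lambda_2}(1+|\xi|)\le n^{-3}.\tag{5.2}$$

For an interval $I$ of sites, let $z^I$ have the entries $1$ at $d_m$ and $\sqrt{\beta_{j-1}\ell_j}$ at $p_{jm}$ for $m\in I$, and zeros elsewhere. The scalar product of $z^I$ with $(d,p,n^{-2}x)$ is

$$\sum_{m\in I}\Big(u_m-u_{m+1}-\sum_jr_{jm}\Big).$$

Every nonzero block of $z^I$ has $\chi_B=1$. From $\rho\le\Phi$ and (2.2) we get $\Psi(\pm z^I)\le\frac12\beta_P|I|+o(n)$.

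Let $x\in E_{n/2}$. By (5.2), $V_{jm}-r_{jm}\ge-P^{-2}$, whether or not the level is idle. Fenchel's inequality with $I=[1,n/2]$ gives

$$f(x)\ge-\Psi(z^I)-n/P\ge-\big(\tfrac14+o(1)\big)\beta_Pn.\tag{5.3}$$

Now let $z=z^{[1,n]}$. Lemma 2.2(ii) applies to all sites, so $\Psi(z)=\frac12\beta_Pn+o(n)$. Near $z$ the function $\Psi$ is homogeneous of degree two, so $\nabla\Psi(z)^Tz=2\Psi(z)$ and $\Psi^*(\nabla\Psi(z))=\Psi(z)$.

Define $\bar x$ by taking $\hat r=\hat y=0$ and letting its strains $(d,p)$ be the corresponding components of $\nabla\Psi(z)$. Then $\bar u_m=\nabla\Psi(z)^Tz^{[m,n]}$. Fenchel's inequality gives $|\bar u_m|\le(1+o(1))\beta_Pn$. Moreover, $|\hat p|^2$ is at most a moderate multiple of $n\ell_P^2$. Hence $|\bar x|^2\le(1+o(1))\beta_P^2n^3$.

At $\bar x$, the strains $n^{-2}\bar x$ and, by (5.2), the terms $V_{jm}$ contribute $o(n)$. Therefore

$$f^*\le f(\bar x)\le-\Psi(z)+\tfrac\mu2|\bar x|^2+o(n)\le-\big(\tfrac38-o(1)\big)\beta_Pn .$$

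Together with (5.3), this gives $f(x)-f^*\ge(\frac13-o(1))(f(0)-f^*)$. □

### 5.2 The conjugate gradient bound

Let $G_K(\cdot,a)$ denote the Green function of the complement of $K$ with pole at $a$. We use the following case of the Totik–Widom bound proved by Christiansen, Simon and Zinchenko [3].

*If $K\subset(0,\infty)$ is a finite union of nondegenerate compact intervals, then for each $k$ there is a real polynomial $R$ of degree at most $k$ with $R(0)=1$ and*

$$\max_K|R|\le2\exp\big(\Sigma-k\,G_K(0,\infty)\big),\tag{5.4}$$

*where $\Sigma$ is the sum of the maxima of $G_K(\cdot,0)$ over the bounded gaps of $K$.*

Our set contains $[\mu,2\mu]$. Comparison with the Green function of this interval gives $\Sigma\le CP$.

**Lemma 5.2.** *There is an absolute constant $c_2>0$ such that $G_K(0,\infty)\ge c\sqrt\mu\,(1+c_2\gamma^2)^P$.*

**Proof.** The function $U(z)=G_{K_0}(z^2,\infty)$ is positive and harmonic in the upper half-plane, continuous up to the real axis, and of logarithmic growth. By the Poisson formula,

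$$\mathcal I(y):=\frac{U(\mathrm iy)}y=\frac1\pi\int_{\mathcal R}\frac{U(t)\,dt}{t^2+y^2}.$$

Thus $\mathcal I$ is decreasing. Also $\mathcal I(1)\ge G_{[0,5]}(-1,\infty)\ge c$.

Let $t_j=\sqrt{\lambda_j}$. For $0<y\le t_j$ we have $(t-t_j)^2+y^2\le3(t^2+t_j^2)$, and hence $U(t_j+\mathrm iy)\ge y\,\mathcal I(t_j)/3$. Because of the $j$th gap, $U$ is positive and harmonic in the whole disc $|z-t_j|<\gamma t_j/3$. Harnack's inequality gives

$$U(t)\ge c\gamma\,t_j\,\mathcal I(t_j)\qquad\text{for }|t-t_j|\le\gamma t_j/6.$$

Keeping only this interval in the integral for $\mathcal I(t_j/2)-\mathcal I(t_j)$, we obtain

$$\mathcal I(t_j/2)\ge(1+c_2\gamma^2)\,\mathcal I(t_j).$$

Finally, $t_1\le1$, $t_{j+1}\le t_j/2$, $\sqrt\mu\le t_P/2$ and $G_K(0,\infty)=\sqrt\mu\,\mathcal I(\sqrt\mu)$. □

### 5.3 Proof of Theorem 1.1

Define $\alpha$ by $e^{3\alpha}=1+c_2\gamma^2$. Then $\alpha\ge cT^{-2}$, whereas $\eta=O(T^{-3}\log^3T)$. Fix $T$ so large that $\eta\le\alpha$, and let $P$ be sufficiently large. We have $\kappa=1+5/\mu$, so $\log\kappa=O(P^3\log P)\le P^{7/2}$.

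(a) On a quadratic member of $\mathcal F(K)$, $k$ iterations of CG multiply $f-f^*$ by at most $\max_KR^2$, for any polynomial $R$ as in (5.4). By Lemma 5.2, the number of iterations needed is at most

$$CP\,e^{-3\alpha P}\sqrt\kappa\,\log(1/\delta)\le e^{-2\alpha P}\sqrt\kappa\,\log(1/\delta).$$

(b) By (5.1), a sequence (1.1) with $x_0=0$ satisfies $x_k\in E_k$. Lemma 5.1 gives (1.2) for $k\le n/2$, and

$$\frac n2=\frac1{4\sqrt{\mu\beta_P}}\ge c\,e^{-\alpha P/2}\sqrt\kappa\ge e^{-\alpha P}\sqrt\kappa .$$

(c) We use the standard rotation argument, see [10], [2]. For a matrix $\Omega$ with $N+n$ rows and $N$ orthonormal columns, put

$$f_\Omega(x)=f(\Omega^Tx)+\tfrac\mu2\,|x-\Omega\Omega^Tx|^2 .$$

This function belongs to $\mathcal F(K)$ because $\mu\in K$, and it has the same minimum value as $f$.

Run the method. Once it has produced $x_0,\dots,x_{k-1}$, choose the columns of $\Omega$ belonging to site $k$ orthogonal to these points. By (5.1), the value and gradient at $x_{k-1}$ depend only on the columns chosen so far. After $x_{n/2}$ has been produced, choose the remaining columns orthogonal to all the points. Then $\Omega^Tx_k\in E_k$ and $f_\Omega(x_k)\ge f(\Omega^Tx_k)$ for $k\le n/2$. Lemma 5.1 completes the proof. □
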